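# Real-Time Optimization of Analytic Plants: Convergence to True Optima without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for trust-region real-time optimization (RTO) typically state that a KKT residual vanishes. They leave open whether the inputs applied to the plant settle, and whether they settle at an optimum. This paper answers both questions for plants whose cost and constraints are real analytic, or belong to a quasi-analytic Denjoy–Carleman class, on a box of inputs.

A composite-step framework with high-order modifiers is given. It needs no plant gradients, penalty coefficient, constraint qualification or nondegeneracy. It assumes a model in the same class, exact or sufficiently accurate value measurements, and globally solved subproblems. All applied inputs converge to a local minimizer of the plant problem. If no feasible starting point is known, the limit may instead be an infeasible local minimizer of the violation. Accuracy $\tau$ takes $O(\log\log(1/\tau))$ experiments, with run-dependent constants, and this order is optimal for deterministic schemes that measure values.

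A non-constructive variant converges at the same rate to a global optimum of every feasible plant in the class. In a Denjoy–Carleman class that is not quasi-analytic, no scheme with convergent inputs can guarantee even local optimality. The upper bounds are asymptotic and do not bound the transient.

**Keywords** — real-time optimization, composite step, plant-model mismatch, degenerate optimum, quasi-analytic function

## 1 | INTRODUCTION

RTO steers a plant toward its most profitable steady state with the help of an imperfect model. Modifier adaptation corrects the model so that its fixed points are KKT points of the plant [17], and trust regions make this iteration globally convergent [4, 7]. Zhang, Li, Wang and Shao [24] showed how a composite step lets a trust-region scheme treat inequality constraints directly. Their theorem states that the plant KKT conditions hold asymptotically. It assumes, among other things, exact plant gradients, an augmented Mangasarian–Fromovitz condition, a large penalty coefficient and globally solved subproblems.

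An operator wants more than this. Every trial point is applied to the plant, so the whole sequence of experiments should settle. The limit should also be an optimum. A KKT point may be a saddle, and a wrong positive definite model can steer a trust-region method to one [19]. Without a constraint qualification, an optimum need not be a KKT point at all.

Four lines of work address parts of this goal.

1. **Łojasiewicz theory.** For analytic data, suitable descent methods converge to a single point [1, 2]. The point is only known to be critical, and the guaranteed rate is in general sublinear.
2. **Saddle avoidance.** Gradient and proximal methods avoid strict saddles from almost every start [9, 18]. Degenerate saddles are not excluded.
3. **High-order methods.** These reach approximate necessary conditions of a prescribed order [8]. No fixed order characterizes local minimality.
4. **Dense sampling.** Direct search with a covering step yields true local solutions, but samples a fixed ball densely [5]. For sufficiently rich function classes, global optimization also needs dense samples [21]. The experiments then never settle. Analyticity can help: expected improvement converges exponentially for univariate functions that are analytic in a large complex domain [23].

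This paper shows that both goals can be met for every analytic plant on a box, given accurate measurements and globally solved subproblems. There are three results.

- **Local optimality (Theorem 5).** All experiments converge at a doubly exponential rate. The limit is a local optimum or, if no feasible start is known, possibly an infeasible local minimizer of the violation. For a feasible limit, the total input movement, violation and cost deviation are finite. Cusps, complementarity constraints, non-isolated optima and saddles of any order are allowed.
- **Global optimality (Theorem 6).** A non-constructive supervisor, which knows the function class, makes the limit a global optimum whenever the plant is feasible.
- **Sharpness (Theorems 7 and 8).** The order of the rate is optimal for deterministic value-based schemes. Among admissible Denjoy–Carleman classes, quasi-analyticity is exactly the condition under which such guarantees exist.

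Several ingredients are borrowed. The normal and tangential steps follow [24]. Replacing the merit function by a shrinking violation bound resembles the trust funnel [14]. The modifiers extend quadratic corrections [11, 12], and repeated minimization over a ball is studied in [15]. The step that joins them is Lemma 2: an approximate minimizer on a small ball lies very close to an exact one.

Section 2 states the problem and Section 3 gives the framework. Section 4 contains the proofs, Section 5 treats two examples, and Section 6 concludes.

## 2 | PRELIMINARIES

### 2.1 | Plant problem

After scaling, the inputs lie in $\mathcal U=[0,1]^n$. The plant problem is

$$\min_{u\in\mathcal U}\ \phi(u)\quad\text{s.t.}\quad g_i(u)\le0,\quad i=1,\dots,n_g. \tag{1}$$

An equality can be written as two inequalities. The violation is $c=\max(0,g_1,\dots,g_{n_g})$ and the feasible set is $\Omega=\{u\in\mathcal U:c(u)=0\}$. If $\Omega\ne\emptyset$, the optimal value is denoted by $\phi^*$.

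All norms are maximum norms, and $B(z,s)$ is the open ball. The trust region is the box

$$T(u,\Delta)=\{v\in\mathcal U:\|v-u\|\le\Delta\}.$$

An *experiment* applies an input and returns measured values $\tilde\phi,\tilde g$, from which $\tilde c$ is computed. The sequence $w_1,w_2,\dots$ lists all applied inputs, including rejected trials and points used for model adaptation.

### 2.2 | Function classes

**Definition 1: Denjoy–Carleman class.** A sequence $1=M_0\le M_1\le\cdots$ is *admissible* if $M_k^2\le M_{k-1}M_{k+1}$ and $M_{k+1}\le C_M^{k+1}M_k$ for some $C_M\ge1$. The class $C^M$ consists of the functions $h$ that are smooth on a neighborhood of $\mathcal U$ and satisfy there, for some $A$ and all multi-indices $\alpha$,

$$|\partial^\alpha h|\le A^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}. \tag{2}$$

The class is *quasi-analytic* if

$$\sum_{k\ge0}\mu_k=\infty,\qquad \mu_k=\frac{M_k}{(k+1)M_{k+1}}. \tag{3}$$

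The choice $M_k=1$ gives the real analytic functions, which form a quasi-analytic class. The Gevrey class $M_k=k!$ is not quasi-analytic.

Two published results are used for quasi-analytic classes.

**Uniqueness** (Denjoy–Carleman theorem [16, Section 1.3], applied on segments). If $h$ satisfies (2) on $\mathcal U$ and all its derivatives vanish at one point, then $h=0$ on $\mathcal U$.

**Tameness** ([10] for analytic functions, [20] in general). The restrictions to $\mathcal U$ of functions in $C^M$ generate a polynomially bounded o-minimal structure. Call a set or function *definable* if it is described by a first-order formula in these functions and real polynomials. Then:

- every definable subset of $\mathbb R$ is a finite union of points and intervals;
- every definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$.

## 3 | COMPOSITE-STEP FRAMEWORK WITH HIGH-ORDER MODIFIERS

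### 3.1 | Algorithm description

To *adapt the model* on a box $T$ with degree $d$, run experiments on the equispaced tensor grid of $(d+1)^n$ points in $T$. To each nominal model function, add the polynomial of degree at most $d$ in each variable that interpolates the measured mismatch. The adapted cost and constraints are $\phi_m,g_m$, and $c_m$ is their violation. The nominal model may be structurally wrong, or zero.

Let $\nu(j)$ be the largest integer $\nu$ such that $2^\nu$ divides $j$.

**Algorithm 1: Composite-Step Method with Adaptive Order**

**Step 0: Initialization.** Choose $u_0\in\mathcal U$ and an integer $r\ge1$. Set $u\leftarrow u_0$, the level $j\leftarrow r$, and the base order $b\leftarrow r$.

**Step 1: Level parameters.** Set

$$q=\max\{b,\nu(j)\},\quad \Delta=\Delta_j=2^{-2^j},\quad \delta=\Delta^q,\quad \varepsilon=\Delta^{q^2},\quad d=2q^2. \tag{4}$$

Run an experiment at $u$.

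**Step 2: Normal steps.** Adapt the model on $T(u,\Delta)$. Let $v$ minimize $c_m$ on $T(u,\Delta/2)$, and run an experiment at $v$. If $\tilde c(v)<\tilde c(u)-4\varepsilon$, move to $u\leftarrow v$ and repeat Step 2.

**Step 3: Feasibility test.** The test passes if $\tilde c(u)\le9\varepsilon$. If it fails, skip Step 4. If it fails and $u_0$ is known to be feasible, also *reset* $u\leftarrow u_0$.

**Step 4: Tangential steps.** Adapt the model on $T(u,\Delta)$ and solve

$$\min_{v\in T(u,\Delta)}\ \phi_m(v)\quad\text{s.t.}\quad c_m(v)\le\varepsilon. \tag{5}$$

If (5) is feasible, run an experiment at its solution $v$. If then $\tilde c(v)\le9\varepsilon$ and $\tilde\phi(v)<\tilde\phi(u)-\delta$, move to $u\leftarrow v$ and repeat Step 4.

**Step 5: Order update.** Set $b\leftarrow b+1$ if Step 2 made more than one move, if Step 4 made more than one move, or if a reset occurred. Set $j\leftarrow j+1$ and return to Step 1.

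The values $\tilde c(u),\tilde\phi(u)$ are those measured in Step 1, or at the trial where $u$ was accepted. Note that $q\le j$ throughout.

The base order rises when the plant shows that the previous level stopped too early. The term $\nu(j)$ tries every higher order infinitely often, but rarely enough that the average cost of these trials is bounded.

### 3.2 | Implementation issues

Algorithm 1 uses no constant of the plant, and it does not need to know $M$. It is nevertheless a theoretical construction. The grids grow exponentially with $n$, the subproblems are nonconvex, and the required measurement precision increases quickly. Experiments may violate the constraints. The number of experiments before the final regime begins is not estimated here.

## 4 | GLOBAL CONVERGENCE

The proof has three parts. First, a level of high enough order ends next to an exact minimizer on a ball of comparable radius. Second, if the next level also has high enough order, it cannot leave that ball and needs at most one move of each kind. Third, these facts bound the base order, which gives the rate, while the rare high-order levels give optimality of the limit.

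The constants used are listed below.

| Constant | Meaning |
|---|---|
| $A_0$ | measurement accuracy, A2 |
| $L$ | Lipschitz constant of $\phi$ and $c$ on $\mathcal U$ |
| $N$ | degeneracy exponent of the plant, Lemma 2 |
| $j_1$ | level beyond which all estimates apply |

### 4.1 | Assumptions

**A1-Regularity.** The plant functions and the nominal model functions belong to $C^M$, where $M$ is admissible and quasi-analytic.

**A2-Measurements.** There is a constant $A_0$, unknown to the algorithm, such that every measurement error at a level with parameters (4) is at most $A_0\Delta^d$.

**A3-Subproblem optimality.** The subproblems are solved globally, as in [24]. Ties may be broken arbitrarily.

**Remark 1: First-principles plants.** Suppose the steady state depends continuously on the inputs and solves analytic balance equations with a nonsingular state Jacobian. Then it is analytic by the implicit function theorem, and so are analytic cost and constraint expressions evaluated on it.

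**Remark 2: Noise.** Exact measurements satisfy A2. Suppose instead that readings have independent zero-mean errors of bounded, unknown variance. Let the $k$th experiment average $\lceil k^2\Delta^{-2d}\rceil$ readings. By Chebyshev's inequality, its error exceeds $\Delta^d$ with probability $O(k^{-2})$. By the Borel–Cantelli lemma, A2 holds almost surely with a random $A_0$. Theorems 5 and 6 then hold almost surely, with each averaged batch counted as one experiment.

### 4.2 | Model accuracy

**Lemma 1 (interpolation error)** *Let $h$ satisfy (2) on $\mathcal U$. Let $P$ interpolate, on the grid in $T(u,\Delta)$, data that differ from the values of $h$ by at most $A'\Delta^d$. Then $|h-P|\le\varepsilon$ on $T(u,\Delta)$ for all large $j$, uniformly in $u$ and in $1\le q\le j$.*

**Proof** For $d+1$ equispaced nodes, the $i$th Lagrange basis polynomial is bounded by $\binom di$ on the interval. Tensor interpolation therefore has norm at most $2^{dn}$. It reproduces the Taylor polynomial of $h$ of degree $d$ at $u$, whose error on the box is at most $A(An\Delta)^{d+1}M_{d+1}$. Admissibility gives $M_k\le C_M^{k^2}$. Hence, for a constant $C$ independent of $j$ and $q$,

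$$|h-P|\le (C^{d+1}\Delta)^{d+1}+2^{dn}A'\Delta^d .$$

Since $d\le2j^2$, we have $C^{d+1}\le\Delta^{-1/2}$ for large $j$. The first term is then at most $\varepsilon\Delta^{1/2}$. The second equals $A'(4^n\Delta)^{q^2}\varepsilon$. Both are at most $\varepsilon/2$ for large $j$. □

Apply Lemma 1 to the mismatch. At all late levels, $\phi_m$ and $c_m$ are within $\varepsilon$ of $\phi$ and $c$ on the current box. By A2, so are the measured values.

### 4.3 | Approximate and exact minimizers

Let $(X,F)$ denote either $(\mathcal U,c)$ or $(\Omega,\phi)$.

**Lemma 2 (rounding)** *Under A1, there is an integer $N\ge1$ such that (a)–(c) hold for all sufficiently small $s>0$.*

*(a) If $x\in X$ and $F(x)\le F(y)+s^N$ for all $y\in X\cap B(x,s/4)$, then some $z\in X$ with $\|z-x\|<s^3$ minimizes $F$ on $X\cap B(z,s/4)$.*

*(b) If $x\in\mathcal U$ and $c(x)\le s^N$, then $x$ is within $s$ of a point of $\Omega$.*

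*(c) If $\Omega\neq\emptyset$, $x\in\mathcal U$ and $\max\{c(x),\phi(x)-\phi^*\}\le s^N$, then $x$ is within $s$ of a global minimizer of (1).*

*Moreover, $F$ takes only finitely many values at its local minimizers on $X$.*

**Proof** Let $K_s$ be a definable family of compact sets. Let $G(x,s)$ be definable, lower semicontinuous in $x$, and positive for $x\in K_s$. Then

$$\mu(s)=\min\big(\{1\}\cup\{G(x,s):x\in K_s\}\big)$$

is positive and definable. Polynomial boundedness of $t\mapsto1/\mu(1/t)$ gives an $N$ with $\mu(s)>s^N$ for small $s$. Thus $G(x,s)\le s^N$ implies $x\notin K_s$. We use this observation for each claim and take the largest $N$.

For (a), we may assume $X\neq\emptyset$. Put

$$G(x,s)=F(x)-\inf_{X\cap B(x,s/4)}F\ \ge0.$$

A point of the open ball around $x$ also lies in the balls around all nearby centers. Hence $G(\cdot,s)$ is lower semicontinuous. Its zero set $Z_s$ is nonempty and consists of the points $z$ that minimize $F$ on $X\cap B(z,s/4)$. Take $K_s=\{x\in X:\operatorname{dist}(x,Z_s)\ge s^3\}$.

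For (b), take $G=c$ and $K_s=\{x\in\mathcal U:\operatorname{dist}(x,\Omega)\ge s\}$, with $K_s=\mathcal U$ if $\Omega$ is empty. For (c), take $G=\max\{c,\phi-\phi^*\}$ and replace $\Omega$ by the set of global minimizers.

Finally, each local minimum value is the minimum of $F$ on the intersection of $X$ with a ball of rational center and radius. These values form a countable definable subset of $\mathbb R$, which must be finite. □

Parts (b) and (c) are classical Łojasiewicz inequalities. Part (a) replaces the constraint qualification and the second-order conditions.

### 4.4 | Progress at one level

**Definition 2: Anchor.** A point $z$ is a *feasible $j$-anchor* if $z\in\Omega$ and it minimizes $\phi$ on $\Omega\cap B(z,\Delta_j/4)$. Its *value* is $\phi(z)$. A point $z\in\mathcal U$ is an *infeasible $j$-anchor* if $c(z)>0$ and it minimizes $c$ on $\mathcal U\cap B(z,\Delta_j/4)$. Its value is $c(z)$.

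By Lemma 2, anchor values lie in a finite set that does not depend on $j$.

**Definition 3: Good level.** A level is *good* if $j\ge j_1$ and $q\ge N+2$.

Here $j_1$ is large enough for Lemmas 1 and 2, and for the finitely many inequalities below that need $\Delta$ to be small. All of these hold uniformly in $q\ge N+2$.

At a good level $q^2\ge(q+1)N+1$, so $10\varepsilon\le(\delta\Delta)^N$. Lemma 2(b) gives

$$c(x)\le10\varepsilon\ \Longrightarrow\ \operatorname{dist}(x,\Omega)\le\delta\Delta. \tag{6}$$

We also have

$$4\varepsilon+L\delta\Delta<\delta,\qquad 8\varepsilon\le2\delta\le\Delta^N. \tag{7}$$

In the next two lemmas, the *end point* of a level is the value of $u$ before any reset.

**Lemma 3 (end of a good level)** *Suppose that A1–A3 hold. The end point of a good level $j$ is within $2\Delta_j^3$ of a $j$-anchor. The anchor is feasible if the feasibility test passed, and infeasible otherwise.*

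**Proof** Every normal trial $v$ from a point $u$ satisfies

$$c(v)\le\min_{T(u,\Delta/2)}c+2\varepsilon. \tag{8}$$

If it is rejected, then $c(u)\le c(v)+6\varepsilon$, so

$$c(u)\le\min_{T(u,\Delta/2)}c+8\varepsilon. \tag{9}$$

Step 2 ends with a rejection. By (7), (9) and Lemma 2(a), a point $z$ within $\Delta^3$ of $u$ minimizes $c$ on $\mathcal U\cap B(z,\Delta/4)$. If $c(z)=0$, then (9) gives $\tilde c(u)\le9\varepsilon$ and the test passes. So if the test fails, $z$ is the required infeasible anchor.

Suppose the test passes. Throughout Step 4 we have $c(u)\le10\varepsilon$. By (6), $T(u,\Delta)$ meets $\Omega$. Every point of this intersection is feasible for (5). Each tangential trial therefore exists and satisfies

$$c(v)\le2\varepsilon,\qquad \phi(v)\le\min_{\Omega\cap T(u,\Delta)}\phi+2\varepsilon. \tag{10}$$

In particular $\tilde c(v)\le3\varepsilon$, so only the cost test can reject it. After a rejection,

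$$\phi(u)\le\min_{\Omega\cap T(u,\Delta)}\phi+\delta+4\varepsilon. \tag{11}$$

Let $u$ be the end point, and choose $x\in\Omega$ within $\delta\Delta$ of it. Then $\Omega\cap B(x,\Delta/4)\subset T(u,\Delta)$. By (7) and (11), $\phi(x)\le\phi(y)+\Delta^N$ for every $y\in\Omega\cap B(x,\Delta/4)$. Lemma 2(a) gives a feasible anchor within $\Delta^3$ of $x$, hence within $2\Delta^3$ of $u$. □

**Lemma 4 (capture)** *Suppose that A1–A3 hold and that a good level $j$ starts within $2\Delta_{j-1}^3$ of a $(j-1)$-anchor $z$. Then Steps 2 and 4 each make at most one move. The feasibility test passes exactly when $z$ is feasible. The end point is within $2\Delta_j^3$ of a $j$-anchor of the same type and value as $z$.*

**Proof** Write $\Delta=\Delta_j=\Delta_{j-1}^2$. For large $j_1$, the starting point is within $\Delta/4$ of $z$, and

$$B(z,4\Delta)\subset B(z,\Delta_{j-1}/4).$$

For either type of anchor, $c\ge c(z)$ on $\mathcal U\cap B(z,4\Delta)$.

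*Normal steps.* The first normal region contains $z$. By (8), the first trial has violation at most $c(z)+2\varepsilon$. If it is accepted, the second trial lies in $B(z,4\Delta)$. Its true decrease is at most $2\varepsilon$ and its measured decrease is at most $4\varepsilon$, so it is rejected. Using (9) if the first trial is rejected, we see that Step 2 ends with

$$\|u-z\|\le\tfrac34\Delta,\qquad c(z)\le c(u)\le c(z)+8\varepsilon.$$

If $z$ is feasible, the test passes. If $z$ is infeasible, then $c(z)$ belongs to a fixed finite set of positive numbers. It exceeds $10\varepsilon$ for large $j_1$, so the test fails.

*Tangential steps.* Let $z$ be feasible. The first tangential region contains $z$. By (10), the first trial has cost at most $\phi(z)+2\varepsilon$. Suppose it is accepted. The second trial $v'$ is within $3\Delta$ of $z$ and has $c(v')\le2\varepsilon$. By (6), it is within $\delta\Delta$ of a point of $\Omega\cap B(z,4\Delta)$. Hence

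$$\phi(v')\ge\phi(z)-L\delta\Delta.$$

Its measured decrease is at most $4\varepsilon+L\delta\Delta<\delta$, so it is rejected. Using (11) if the first trial is rejected, we see that the end point has cost at most $\phi(z)+2\delta$.

*The new anchor.* Lemma 3 gives a $j$-anchor $z'$ of the same type as $z$, and $z'\in B(z,4\Delta)$. With $F=c$ or $F=\phi$ according to the type,

$$F(z)\le F(z')\le F(z)+2\delta+2L\Delta^3 .$$

Both values lie in a fixed finite set, so they are equal for large $j_1$. □

### 4.5 | Local optimality

**Theorem 5 (Algorithm 1 convergence)** *Suppose that A1–A3 hold. For every $u_0$ and $r$, the experiments of Algorithm 1 converge to a point $u^*\in\mathcal U$. There are $\kappa>0$ and $k_0$, depending on the run, such that*

$$\|w_k-u^*\|\le2^{-2^{\kappa k}}\qquad(k\ge k_0). \tag{12}$$

*One of the following holds:*

*(i) $u^*$ is feasible and is a local minimizer of (1);*

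*(ii) $c(u^*)>0$ and $u^*$ is a local minimizer of $c$ on $\mathcal U$.*

*If $u_0$ is known to be feasible, so that resets are used, then (i) holds. In case (i),*

$$\sum_{k\ge1}\Big(\|w_{k+1}-w_k\|+c(w_k)+|\phi(w_k)-\phi(u^*)|\Big)<\infty. \tag{13}$$

**Proof** Within a level, each move lowers a bounded measured value by a fixed amount. Every level is therefore finite.

*The base order is bounded.* Suppose not. Then all late levels are good. Consider one of them.

If it has no reset, Lemma 3 and induction on Lemma 4 apply to all later levels. None of them has a reset or more than one move per step, so $b$ never rises again.

If it has a reset, the next level starts at the feasible point $u_0$. There $\tilde c(u_0)\le\varepsilon$, so Step 2 makes no move and the test passes. That level has no reset, and the previous case applies. Both cases contradict unboundedness.

*Rate.* Since $b$ is eventually constant, every late level has no reset and at most one move in each of Steps 2 and 4. It displaces $u$ by at most $\frac32\Delta_j$, and all its experiments are within $3\Delta_j$ of its starting point.

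The starting points therefore converge to some $u^*$, and the starting point of level $j$ is within $2\Delta_j$ of $u^*$. All experiments of level $j$ are within $5\Delta_j$ of $u^*$.

A late level uses at most $4(2q^2+1)^n+5$ experiments. Let $\bar b$ be the final base order. At most $J2^{-i}$ integers $j\le J$ have $\nu(j)=i$, so

$$\sum_{j\le J}\max\{\bar b,\nu(j)\}^{2n}\le J\Big(\bar b^{\,2n}+\sum_{i\ge0}i^{2n}2^{-i}\Big).$$

The levels up to $J$ thus use $O(J)$ experiments. The $k$th experiment belongs to a level $j\ge\kappa'k$ for some $\kappa'>0$. This gives (12) with any $\kappa<\kappa'$.

*Optimality.* Infinitely many levels have $\nu(j)\ge N+2$, so infinitely many are good. Infinitely many of these yield, by Lemma 3, anchors $z_j$ of one type. Let $(X,F)$ correspond to that type.

For late $j$, the end point of level $j$ is the starting point of level $j+1$. Hence

$$\|z_j-u^*\|\le2\Delta_j^3+2\Delta_j^2<\Delta_j/4 .$$

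Since $X$ is closed, $u^*\in X$. The values $F(z_j)$ converge to $F(u^*)$ and lie in a finite set. So $F(z_j)=F(u^*)$ for some large $j$.

For that $j$, the point $u^*$ minimizes $F$ on $X\cap B(z_j,\Delta_j/4)$, which is a neighborhood of $u^*$ in $X$. This proves (i) or (ii), according to the type.

If resets are used, the test passes at all late levels, because resets have ceased. The anchors are then feasible and (i) holds. Finally, (13) follows from (12) and Lipschitz continuity. □

### 4.6 | Global optimality

The shrinking grids reveal the Taylor series of the plant at an accumulation point. By uniqueness, they determine the whole plant. We use this to decide, without additional experiments, whether to restart elsewhere. The unknown constant in (2) is identified by enumeration, as in learning in the limit [13].

For an integer $a\ge1$, let $V(a)$ be the set of candidate plants on $\mathcal U$ with two properties:

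- every component satisfies (2) on $\mathcal U$ with $A=a$;
- every measurement made so far is matched to within $a\Delta^d$, where $\Delta,d$ are the parameters of that measurement.

By the Arzelà–Ascoli theorem, $V(a)$ is compact in the supremum norm. It shrinks as data accumulate.

**Algorithm 2: Supervised Composite-Step Method**

**Step 0: Initialization.** Choose $u\in\mathcal U$ and set $r\leftarrow1$.

**Step 1: Epoch $r$.** Run Algorithm 1 from $u$ with starting level $r$ and without resets. After each level $j$, carry out Steps 2 and 3 below.

**Step 2: Global fit.** Let $a$ be the least integer for which $V(a)$ is nonempty. Choose $(\hat\phi,\hat g)\in V(a)$, with violation $\hat c$. Put $e=\max\{\Delta_j,\operatorname{diam}V(a)\}$.

**Step 3: Restart test.** Suppose that $e\le\Delta_r^{\,r}$, that $\min\{\hat\phi(v):v\in\mathcal U,\ \hat c(v)\le e\}$ has a solution $v$, and that

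$$\max\{\hat c(u),\ \hat\phi(u)-\hat\phi(v)\}>1/\log(1/e). \tag{14}$$

Then set $u\leftarrow v$ and $r\leftarrow r+1$, and begin a new epoch. Otherwise continue the current epoch.

This algorithm knows $M$. Step 2 is an infinite-dimensional operation, and no claim is made about computing it.

**Theorem 6 (Algorithm 2 convergence)** *Suppose that A1–A3 hold and $\Omega\ne\emptyset$. From every starting point, the experiments of Algorithm 2 converge to a global minimizer of (1), and (12) and (13) hold.*

**Proof** *The fits converge.* For large $a$, the true plant always belongs to $V(a)$. The integer chosen in Step 2 is therefore nondecreasing and bounded, so it eventually equals some $\bar a$. The nested compact sets $V(\bar a)$ have a common element. Let $h$ be any component of the difference between such an element and the plant.

The run contains a sequence of model adaptations with $j\to\infty$ and $q\to\infty$. If there is a last epoch, this follows from the term $\nu(j)$. Otherwise it follows from $j\ge q\ge r$. Pass to a subsequence whose box centers converge to a point $\bar x$.

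On these grids $|h|\le(\bar a+A_0)\Delta^d$. Lemma 1 with zero data gives $|h|\le\Delta^{q^2}$ on the boxes. Fix $l$. The Taylor polynomial of $h$ of degree $l$ at the center is then $O(\Delta^{l+1})$ on a box whose sides lie between $\Delta$ and $2\Delta$. Rescale the box and use equivalence of norms on polynomials of degree $l$. This shows that the derivatives of $h$ of order at most $l$ at the center are $O(\Delta)$.

Thus all derivatives of $h$ vanish at $\bar x$, and $h=0$ by uniqueness. The sets $V(\bar a)$ therefore contain the plant, and their diameters tend to zero. Consequently $e\to0$, and eventually each fit is within $e$ of the plant.

From then on, the point $v$ in Step 3 exists and satisfies $c(v)\le2e$ and $\phi(v)\le\phi^*+2e$. By Lemma 2(c), for small $e$ it is within $(2e)^{1/N}$ of a global minimizer. In particular,

$$|\hat\phi(v)-\phi^*|\le e+L(2e)^{1/N}. \tag{15}$$

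*There are finitely many epochs.* Suppose not, and take $r$ large. Epoch $r+1$ starts within $(2\Delta_r^{\,r})^{1/N}\le\Delta_r^3$ of a global minimizer, which is a feasible $r$-anchor. All its levels are good, because $j\ge b\ge r+1$.

By induction on Lemma 4, each level $j$ of this epoch ends within $2\Delta_j^3\le e$ of a feasible anchor of value $\phi^*$. By (15), the left side of (14) is then at most

$$(L+2)e+L(2e)^{1/N}.$$

For large $r$, this is below $1/\log(1/e)$ whenever $e\le\Delta_{r+1}^{\,r+1}$. Epoch $r+1$ never ends, a contradiction.

*The limit is global.* Theorem 5 applies to the last epoch and gives a limit $u^*$ satisfying (12). Since $e\to0$, the first two conditions of Step 3 eventually hold. As no restart occurs, (14) eventually always fails. Passing to the limit with (15) gives $c(u^*)=0$ and $\phi(u^*)\le\phi^*$. Estimate (13) follows as before. □

### 4.7 | Sharpness

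In this subsection a *scheme* is any rule that chooses each experiment in $\mathcal U$ from the earlier measurements. The nominal model is fixed, and the constraint is $g\equiv-1$.

The first result adapts the interpolation adversary that Brent, Winograd and Wolfe [6] used for root finding.

**Theorem 7 (optimal order)** *For every deterministic scheme that measures exact values, there is an entire cost function, strongly convex on $\mathcal U$, whose minimizer $u^*$ satisfies*

$$\|w_k-u^*\|\ge2^{-3^{k+2}}\qquad\text{for all }k\ge1.$$

**Proof** We take $\phi(u)=F(u_1)+\sum_{i\ge2}(u_i-\frac12)^2$ and build $F$ during the run. Let $x_k$ be the first coordinate of $w_k$, and put $e_k=2^{-3^{k+2}}$. Start with $F_0(x)=(x-\frac12)^2$ and $z_0=\frac12$. We maintain $F_k'(z_k)=0$ and $1\le F_k''\le3$ on $[0,1]$.

If $|z_{k-1}-x_k|\ge2e_k$, set $F_k=F_{k-1}$ and $z_k=z_{k-1}$. Otherwise set $z_k=z_{k-1}+4e_k$ and

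$$F_k(x)=F_{k-1}(x)+t_k(x-z_k)\prod_{i<k}(x-x_i),\qquad t_k=-\frac{F_{k-1}'(z_k)}{\prod_{i<k}(z_k-x_i)} .$$

Answer the $k$th experiment using $F_k$. Earlier answers are unchanged, $F_k'(z_k)=0$, and $|z_k-x_k|\ge2e_k$.

Since $4\sum_{l>i}e_l\le e_i$, we have $|z_l-x_i|\ge e_i$ for all $l\ge i$. Also $\prod_{i<k}e_i\ge\sqrt{e_k}$, so $|t_k|\le12\sqrt{e_k}$. The added polynomial changes the second derivative on $[0,1]$ by at most $12k^2\sqrt{e_k}$. These numbers sum to less than 1, which maintains the bounds on $F_k''$.

The polynomials $F_k$ converge locally uniformly on $\mathbb C$ to an entire function $F$, consistent with all answers. Its minimizer on $[0,1]$ is $z=\lim z_k$, and $|z-x_k|\ge e_k$ for every $k$. □

The next proof hides small wells where a scheme does not look. This device is standard in global optimization [21].

**Theorem 8 (necessity of quasi-analyticity)** *Let $M$ be admissible but not quasi-analytic. Consider a possibly randomized scheme, which may measure exact derivatives of all orders. Suppose its experiments converge almost surely when $\phi\equiv0$. Then for every $\eta>0$ there is $\phi\in C^M$ for which, with probability at least $1-\eta$, the experiments converge to a point that is not a local minimizer.*

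**Proof** We first construct bumps with small supports and a common constant in (2). For a positive nonincreasing summable sequence $(a_k)$, there is a smooth $\beta\ge0$ with integral 1, supported in $[0,\sum a_k]$, such that

$$|\beta^{(k)}|\le 2^k/(a_0\cdots a_k)$$

[16, Theorem 1.3.5]. The numbers $\mu_k$ in (3) are nonincreasing and summable. Take $a_k=\min\{t,\mu_k\}$. The length of the support tends to zero with $t$.

Only finitely many $a_k$ differ from $\mu_k$, and $\mu_0\cdots\mu_k=1/((k+1)!M_{k+1})$. Therefore

$$|\beta^{(k)}|\le C_t(4C_M)^k\,k!\,M_k$$

for some $C_t$. Take products over the coordinates, use $M_iM_l\le M_{i+l}$, and multiply by a small constant. Every box with nonempty interior then supports a nonzero function $\beta\ge0$ with

$$|\partial^\alpha\beta|\le(4C_M)^{|\alpha|}|\alpha|!\,M_{|\alpha|}. \tag{16}$$

Run the scheme on $\phi\equiv0$, and let $S$ consist of the experiments and their limit. Almost surely $S$ is compact and countable. By Fubini's theorem, $\Pr(y\in S)=0$ for almost every $y$. Because $S$ is closed, a small box around such a $y$ meets $S$ with arbitrarily small probability.

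Let $W_1,W_2,\dots$ be a countable base of nonempty open subsets of the interior of $\mathcal U$. Choose closed boxes $D_l\subset W_l$, with nonempty interior, such that

$$\Pr(S\cap D_l\ne\emptyset)\le\eta2^{-l}.$$

Let $\beta_l$ be a bump in $D_l$ satisfying (16), and put $\phi=-\sum_l2^{-l}\beta_l$. Then $\phi\in C^M$, and $\phi<0$ on a dense subset of $\mathcal U$.

With probability at least $1-\eta$, the set $S$ misses every $D_l$. On this event $\phi$ and all its derivatives vanish on $S$. With the same random choices, the run on $\phi$ coincides with the run on zero. Its limit has cost zero and has points of negative cost arbitrarily close to it. □

Theorems 6 and 8 give a complete alternative.

**Corollary 9 (characterization)** *For an admissible sequence $M$, the zero nominal model and exact measurements, the following are equivalent.*

1. *The class $C^M$ is quasi-analytic.*
2. *Some possibly randomized scheme has experiments that converge almost surely to a local minimizer, for every feasible plant in $C^M$.*
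3. *Some deterministic scheme that measures only values has experiments that converge at rate (12) to a global minimizer, for every feasible plant in $C^M$.*

**Proof** Theorem 6 gives 1 ⇒ 3. The implication 3 ⇒ 2 is immediate, and Theorem 8 gives 2 ⇒ 1. □

## 5 | CASE STUDIES

Two problems show what Theorem 5 adds to a KKT guarantee. The conclusions follow from the theorem, under A2 and A3 and for any analytic nominal model. No simulations are reported. Write $x=u_1-\frac12$ and $y=u_2-\frac12$.

### 5.1 | An optimum that is not a KKT point

Consider

$$\min\ y\quad\text{s.t.}\quad x^2-y^3\le0 .$$

Any feasible point other than $(0,0)$ can be improved along the path $(t^3x,t^2y)$ with $t<1$. Thus $(0,0)$ is the only local minimizer. The constraint gradient vanishes there, so it is not a KKT point.

At an infeasible point, the violation can be reduced by raising $y$ or, when $y=\frac12$, by reducing $|x|$. Case (ii) of Theorem 5 is therefore impossible. Algorithm 1 converges to the optimum at rate (12) from every start.

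### 5.2 | A saddle of arbitrary order

Consider $\phi=x^2+y^{2l+1}$ with $l\ge1$ and only the input bounds. At $(0,0)$, its derivatives up to order $2l$ agree with those of $x^2$, for which this point is a minimizer. No necessary condition of order at most $2l$ rejects it.

The only local minimizer is $(x,y)=(0,-\frac12)$. Algorithm 1 converges to it from every start, including the saddle itself, without being told $l$.

## 6 | CONCLUSION

For analytic and quasi-analytic plants on a box, accurate value measurements and globally solved subproblems suffice for RTO experiments to settle at a true optimum. The explicit composite-step scheme gives a local optimum from any start known to be feasible. A non-constructive supervisor gives a global optimum of any feasible plant. Neither needs a constraint qualification or a nondegeneracy condition, and both attain the best asymptotic order available to deterministic value-based schemes. In admissible Denjoy–Carleman classes that are not quasi-analytic, even the local guarantee is impossible.

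The results say nothing about the length of the transient, which may be very long. Bounding it for structured plants, and reducing the size of the interpolation grids, remain open.

## References

[1] PA Absil, R Mahony, and B Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] H Attouch and J Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

[3] E Bierstone and PD Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988. (Background on the Łojasiewicz inequalities in Lemma 2.)

[4] LT Biegler, YD Lang, and W Lin. Multi-scale optimization for process systems engineering. *Computers & Chemical Engineering*, 60:17–30, 2014.

[5] PY Bouchet, C Audet, and L Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

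[6] R Brent, S Winograd, and P Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20:327–341, 1973.

[7] GA Bunin. On the equivalence between the modifier-adaptation and trust-region frameworks. *Computers & Chemical Engineering*, 71:154–157, 2014.

[8] C Cartis, NIM Gould, and PL Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.

[9] D Davis and D Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 22:561–606, 2022.

[10] L van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15:189–193, 1986.

[11] T Faulwasser and D Bonvin. On the use of second-order modifiers for real-time optimization. In *Proceedings of the 19th IFAC World Congress*, 2014.

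[12] W Gao, S Wenzel, and S Engell. A reliable modifier-adaptation strategy for real-time optimization. *Computers & Chemical Engineering*, 91:318–328, 2016.

[13] EM Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[14] NIM Gould and PL Toint. Nonlinear programming without a penalty function or a filter. *Mathematical Programming*, 122:155–196, 2010.

[15] K Gruntkowska, H Li, A Rane, and P Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

[16] L Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

[17] AG Marchetti, B Chachuat, and D Bonvin. Modifier-adaptation methodology for real-time optimization. *Industrial & Engineering Chemistry Research*, 48(13):6022–6033, 2009.

[18] AA Muşat and N Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

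[19] J Rieussec and F Bastin. A numerical study of radius update rules in trust-region algorithms. arXiv:2610.26134, 2026.

[20] JP Rolin, P Speissegger, and AJ Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *Journal of the American Mathematical Society*, 16(4):751–777, 2003.

[21] CP Stephens and W Baritompa. Global optimization requires global information. *Journal of Optimization Theory and Applications*, 96:575–588, 1998.

[22] L van den Dries and C Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996. (Background on definability, Section 2.2.)

[23] D Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *Journal of Approximation Theory*, 166:163–175, 2013.

[24] D Zhang, X Li, K Wang, and Z Shao. A globally convergent composite-step trust-region framework for real-time optimization with plant-model mismatch. Preprint, 2023.
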